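\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\tr}{\mathrm{T}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Short Proof of Stabilizability for Linearized Mixed Traffic Flow on a Ring Road}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single connected and automated vehicle (CAV) can suppress traffic waves among human drivers on a ring road. For the linearized model with heterogeneous drivers, Wang, Zheng, Xu, Wang and Li proved that the system has a stable uncontrollable mode at zero, and that it is stabilizable, in the Lyapunov sense, under an algebraic condition on the drivers. Later work removed this condition. This paper gives a shorter proof, assuming only that each driver has a positive gain on the spacing and on the velocity of the vehicle ahead. After the total spacing is split off, two scalar equations at a single vehicle show that every remaining uncontrollable eigenvalue is real and negative. No change of input, rank computation or recursion around the ring is needed. Under the same assumption, we also obtain a necessary and sufficient condition for the total spacing to be the only uncontrollable mode.
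\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{top-and-go} waves can form on a circular road that has no bottleneck~\cite{sugiyama}, and field experiments have shown that one connected and automated vehicle (CAV) can dissipate them~\cite{stern}. To explain this observation, one would like to know which modes of the traffic flow lie beyond the influence of the CAV, and why none of them grows.

Early theoretical studies assumed that all human-driven vehicles (HDVs) are identical; see, \emph{e.g.}, \cite{cui,dellemonache,zheng}. In particular, Zheng \emph{et al.}~\cite{zheng} found all the uncontrollable modes by diagonalizing a block circulant matrix. Heterogeneous HDVs were treated by Wang \emph{et al.}~\cite[Theorems 1 and 2]{wang}, who showed that the linearized system is never completely controllable, but is stabilizable when the driver parameters avoid certain algebraic relations. Their proof first turns the CAV into an HDV by feedback. It then computes the kernels of the new system matrix and of its square, excludes certain locations for the eigenvalues, and applies the Popov-Belevitch-Hautus (PBH) test through a product of $2\times2$ resolvents around the ring.

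The parameter condition is now known to be unnecessary for stabilizability. Mousavi \emph{et al.}~\cite[Theorem 1]{mousavi} removed it, and theirs is the simplest proof for heterogeneous HDVs that we have examined. It consists of a null-space computation for the zero eigenvalue, a lemma on the poles of each HDV, and again a product of resolvents around the ring. Liu \emph{et al.}~\cite{liu} studied stabilizability with several CAVs by model reduction and the PBH test; we know this work only from its abstract.

In this paper, we examine a left eigenvector only at the first vehicle where it does not vanish. We work with the linearized model of~\cite{wang}, and assume that each HDV has a positive gain on its spacing and on the velocity of its predecessor. The contributions are the following.
\begin{enumerate}
\item We prove both theorems of~\cite{wang}, without the parameter condition, by one short argument. It treats all eigenvalues together, and it also gives the algebraic multiplicity of the uncontrollable zero eigenvalue.
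\item We show that a non-zero eigenvalue is uncontrollable exactly when it is a zero of one HDV and a pole of the same or a later HDV, counting backwards from the CAV. This recovers the controllability of the non-zero modes obtained in~\cite{wang}, under a condition that is both necessary and sufficient.
\end{enumerate}

Several ingredients come from earlier work. The conserved total spacing was identified in~\cite{zheng,wang}, and scalar eigenvector equations of the form used here appear in~\cite[Appendix B]{wang}. The closest precedent for our key step is in the proof of~\cite[Theorem 1]{lcc}, on identical HDVs and an open road. There, the same two equations are used at the vehicle directly behind the CAV, together with a parameter condition, to force an eigenvector to vanish. We use them at the first non-zero block to read off the eigenvalue. The loss of controllability through pole-zero cancellation in a series connection is classical~\cite{kailath}.

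Section~\ref{Sec:2} describes the model and the statements to be proved. Section~\ref{Sec:3} contains the proofs, and Section~\ref{Sec:4} gives some closing comments.

\section{System Modeling and Problem Statement}
\label{Sec:2}

\subsection{The Linearized Mixed Traffic System}

We adopt the model of~\cite{wang}. There are $n\ge2$ vehicles on a single-lane ring road. Vehicle $k$ follows vehicle $k-1$, with indices taken modulo $n$, and vehicle $1$ is the CAV. Let $\tilde s_k$ and $\tilde v_k$ be the deviations of the spacing and the velocity of vehicle $k$ from equilibrium. With the acceleration $u$ of the CAV as input, the linearized dynamics are
\begin{equation}\label{Eq:Model}
\begin{cases}
\dot{\tilde s}_k=\tilde v_{k-1}-\tilde v_k, & 1\le k\le n,\\
\dot{\tilde v}_k=\alpha_{k1}\tilde s_k-\alpha_{k2}\tilde v_k+\alpha_{k3}\tilde v_{k-1}, & 2\le k\le n,\\
\dot{\tilde v}_1=u.
\end{cases}
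\end{equation}
The coefficients are real and may differ between drivers. In~\cite{wang} they satisfy $\alpha_{k1}>0$ and $\alpha_{k2}>\alpha_{k3}>0$. We need only
\begin{equation}\label{Eq:Signs}
\alpha_{k1}>0,\quad \alpha_{k3}>0,\qquad k=2,\ldots,n.
\end{equation}
With $x=[\tilde s_1,\tilde v_1,\ldots,\tilde s_n,\tilde v_n]^\tr$, we write \eqref{Eq:Model} as $\dot x=Ax+Bu$, where $B=[0,1,0,\ldots,0]^\tr$. The first column of $A$ is zero, because $\tilde s_1$ appears on no right-hand side of \eqref{Eq:Model}.

\subsection{Problem Statement}

Let $Q_c=[B,AB,\ldots,A^{2n-1}B]$ be the controllability matrix. Its left null space is
$$
\mathcal U=\{\rho\in\mathbb C^{2n}\mid \rho^\tr A^mB=0\ \text{for all}\ m\ge0\},
$$
which is invariant under $A^\tr$. For $\rho\in\mathcal U$, we have $\frac{d}{dt}(\rho^\tr x)=(A^\tr\rho)^\tr x$ whatever the input. These state components therefore form an autonomous system, the \emph{uncontrollable part} in the Kalman decomposition~\cite{kailath}.

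\begin{definition}[Controllability]
The system is completely controllable if $\mathcal U=\{0\}$. Its uncontrollable eigenvalues are the eigenvalues of $A^\tr$ on $\mathcal U$, counted with algebraic multiplicity. There are $2n-\rank Q_c$ of them. If $\rho\in\mathcal U$ is an eigenvector, then $\rho^\tr x$ is called an uncontrollable mode.
\end{definition}

\begin{definition}[Stabilizability]
The system is stabilizable if its uncontrollable part is stable in the Lyapunov sense.
\end{definition}

Lyapunov stability is also the notion used in~\cite{wang}; see Remark~\ref{Rem:Feedback} for asymptotic stability. The parameter condition of~\cite{wang} requires
$$
\Delta_{ij}:=\alpha_{j1}^2-\alpha_{i2}\alpha_{j1}\alpha_{j3}+\alpha_{i1}\alpha_{j3}^2
$$
to be non-zero for all $i,j\in\{2,\ldots,n\}$, together with similar inequalities involving auxiliary gains assigned to the CAV.

\begin{problem}\label{Pr:Main}
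Give a short proof of the following results of~\cite{wang}: (i) system \eqref{Eq:Model} is not completely controllable; (ii) it has one uncontrollable mode at zero, which is stable; (iii) it is stabilizable under the parameter condition; (iv) under the same condition, it has no other uncontrollable mode.
\end{problem}

Statements (i)--(iii) are Theorems 1 and 2 of~\cite{wang}, and (iv) is established there in the course of proving (iii).

\section{Controllability and Stabilizability}
\label{Sec:3}

We partition $\rho\in\mathbb C^{2n}$ into blocks $\rho_k=[\rho_{k1},\rho_{k2}]^\tr$, $k=1,\ldots,n$, one for each vehicle, and we set $\alpha_{11}=\alpha_{12}=\alpha_{13}=0$. Comparing the coefficients of $\tilde s_k$ and of $\tilde v_k$ in $\rho^\tr Ax=\lambda\rho^\tr x$ shows that $A^\tr\rho=\lambda\rho$ is equivalent to
\begin{align}
\lambda\rho_{k1}&=\alpha_{k1}\rho_{k2},\label{Eq:S}\\
\rho_{k1}+(\lambda+\alpha_{k2})\rho_{k2}&=\rho_{(k+1)1}+\alpha_{(k+1)3}\rho_{(k+1)2},\label{Eq:V}
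\end{align}
for $k=1,\ldots,n$.

\subsection{Stabilizability Analysis}

The first theorem settles (i)--(iii) of Problem~\ref{Pr:Main}.

\begin{theorem}[Stabilizability]\label{Th:Main}
For system \eqref{Eq:Model} with coefficients satisfying \eqref{Eq:Signs}:
\begin{enumerate}
\item Zero is an uncontrollable eigenvalue of algebraic multiplicity one, and its mode $\sum_{k=1}^n\tilde s_k$ is constant in time.
\item Every other uncontrollable eigenvalue equals $-\alpha_{j1}/\alpha_{j3}<0$ for some $j\in\{2,\ldots,n\}$.
\end{enumerate}
In particular, the system is stabilizable but not completely controllable.
\end{theorem}

\begin{IEEEproof}
Let $\sigma=[1,0,\ldots,1,0]^\tr$. Summing the spacing equations in \eqref{Eq:Model} gives $\sigma^\tr A=0$ and $\sigma^\tr B=0$. Hence $\sigma^\tr x=\sum_k\tilde s_k$ is constant, $\sigma\in\mathcal U$, and
$$
\mathcal U=\mathbb C\sigma\oplus\mathcal W,\qquad
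\mathcal W=\{\rho\in\mathcal U\mid\rho_{11}=0\}.
$$
Since the first column of $A$ is zero, $\mathcal W$ is invariant under $A^\tr$. The uncontrollable eigenvalues thus consist of one zero, from $\sigma$, and the eigenvalues of $A^\tr$ on $\mathcal W$.

Let $\rho\in\mathcal W$ be an eigenvector with eigenvalue $\lambda$, and let $\rho_j$ be its first non-zero block. We have $j\ge2$, because $\rho_{11}=0$ and $\rho_{12}=\rho^\tr B=0$. As $\rho_{j-1}=0$, equation \eqref{Eq:V} at $k=j-1$ and equation \eqref{Eq:S} at $k=j$ read
$$
\rho_{j1}=-\alpha_{j3}\rho_{j2},\qquad
\lambda\rho_{j1}=\alpha_{j1}\rho_{j2}.
$$
By the first equation and $\rho_j\ne0$, neither entry of $\rho_j$ vanishes. Dividing the second equation by the first yields
\begin{equation}\label{Eq:Zero}
\lambda=-\alpha_{j1}/\alpha_{j3}<0.
\end{equation}
This proves both statements. The uncontrollable part has a simple eigenvalue at zero and all its other eigenvalues are negative, so it is stable in the Lyapunov sense.
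\end{IEEEproof}

\begin{remark}
The proofs in~\cite{wang,mousavi} show that a left eigenvector vanishes by carrying it around the whole ring. This requires the inverse of a $2\times2$ matrix at every vehicle, and so calls for a preliminary result on eigenvalue locations and a separate analysis of $\lambda=0$. Here, \eqref{Eq:Zero} excludes at once the open right half-plane, the non-zero imaginary eigenvalues, and a repeated zero eigenvalue. The coefficients $\alpha_{k2}$ play no role.
\end{remark}

\begin{remark}\label{Rem:Feedback}
State feedback leaves the uncontrollable eigenvalues fixed and can move all the others into the open left half-plane~\cite{kailath}. By Theorem~\ref{Th:Main}, some feedback therefore makes \eqref{Eq:Model} exponentially stable on the invariant hyperplane $\sum_k\tilde s_k=0$. No input can drive a state outside this hyperplane to the origin. If all HDVs also have $\alpha_{k2}>0$, one may take $u=-\kappa\tilde v_1$ with any $\kappa>0$. Indeed, in the coordinates $\tilde v_1,\tilde s_2,\tilde v_2,\ldots,\tilde s_n,\tilde v_n$ on the hyperplane, the closed loop is block triangular, with characteristic polynomial $(\lambda+\kappa)\prod_{k=2}^n(\lambda^2+\alpha_{k2}\lambda+\alpha_{k1})$. Proportional velocity control of this kind comes from earlier work on identical HDVs; see~\cite{dellemonache,hayat}.
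\end{remark}

\subsection{Controllability Analysis of the Non-zero Modes}

To obtain (iv), we look at the last non-zero block of the same eigenvector. Define
$$
a_k(\lambda)=\lambda^2+\alpha_{k2}\lambda+\alpha_{k1},\qquad
b_k(\lambda)=\alpha_{k3}\lambda+\alpha_{k1}.
$$
For an HDV, $b_k/a_k$ is the transfer function from $\tilde v_{k-1}$ to $\tilde v_k$. We call the root of $b_k$ its zero and the roots of $a_k$ its poles.

\begin{theorem}[Controllability]\label{Th:Exact}
For system \eqref{Eq:Model} with coefficients satisfying \eqref{Eq:Signs}, a number $\lambda\ne0$ is an uncontrollable eigenvalue if and only if
\begin{equation}\label{Eq:Cancel}
b_j(\lambda)=a_i(\lambda)=0\quad\text{for some } 2\le j\le i\le n.
\end{equation}
Consequently, $\rank Q_c=2n-1$ if and only if
\begin{equation}\label{Eq:Sharp}
\Delta_{ij}\ne0\quad\text{for all } 2\le j\le i\le n.
\end{equation}
\end{theorem}

\begin{IEEEproof}
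Let $\lambda\ne0$ be uncontrollable. It has an eigenvector $\rho\in\mathcal W$, whose first and last non-zero blocks we denote by $\rho_j$ and $\rho_i$. Then $2\le j\le i\le n$, and $b_j(\lambda)=0$ by \eqref{Eq:Zero}. Moreover $\rho_{i+1}=0$, where $\rho_{n+1}$ means $\rho_1$. Thus \eqref{Eq:S} and \eqref{Eq:V} at $k=i$ become
$$
\begin{bmatrix}\lambda&-\alpha_{i1}\\1&\lambda+\alpha_{i2}\end{bmatrix}\rho_i=0.
$$
Since $\rho_i\neq0$, the determinant $a_i(\lambda)$ vanishes, and \eqref{Eq:Cancel} holds.

Conversely, suppose that \eqref{Eq:Cancel} holds. After increasing $j$ if necessary, we may assume $b_k(\lambda)\ne0$ for $j<k\le i$. Put $r_j=1$,
$$
r_{k+1}=\frac{a_k(\lambda)}{b_{k+1}(\lambda)}\,r_k,\qquad j\le k<i,
$$
and $r_k=0$ for $k\notin\{j,\ldots,i\}$. The non-zero vector $\rho$ with blocks $\rho_k=r_k[\alpha_{k1},\lambda]^\tr$ satisfies \eqref{Eq:S}, and it reduces \eqref{Eq:V} to
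$$
a_k(\lambda)r_k=b_{k+1}(\lambda)r_{k+1}.
$$
This holds by construction for $j\le k<i$. For every other $k$ both sides vanish, where we use $b_j(\lambda)=0$ at $k=j-1$ and $a_i(\lambda)=0$ at $k=i$. Hence $A^\tr\rho=\lambda\rho$. Since $r_1=0$, we also have $\rho^\tr A^mB=\lambda^m\rho_{12}=0$ for all $m\ge0$. Therefore $\rho\in\mathcal U$, and $\lambda$ is uncontrollable.

Finally, by Theorem~\ref{Th:Main}, $\rank Q_c=2n-1$ exactly when there is no non-zero uncontrollable eigenvalue. This is equivalent to \eqref{Eq:Sharp}, because $\Delta_{ij}=\alpha_{j3}^2\,a_i(-\alpha_{j1}/\alpha_{j3})$.
\end{IEEEproof}

The parameter condition of~\cite{wang} implies \eqref{Eq:Sharp}, so (iv) follows; the converse part of the proof is not needed for this. For identical HDVs with coefficients $\alpha_1,\alpha_2,\alpha_3$, condition \eqref{Eq:Sharp} becomes $\alpha_1-\alpha_2\alpha_3+\alpha_3^2\ne0$, in agreement with~\cite[Theorem 2]{zheng}.

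\begin{remark}
Condition \eqref{Eq:Sharp} depends on the order of the drivers. Take $n=3$, and give vehicles $2$ and $3$ the coefficient triples $(1,3,1)$ and $(2,3,\tfrac12)$, respectively. Then $b_2(-1)=a_3(-1)=0$, so $-1$ is an uncontrollable eigenvalue. If the two drivers are exchanged, the zeros of vehicles $2$ and $3$ are $-4$ and $-1$. Now $a_2(-4)=6$, $a_3(-4)=5$ and $a_3(-1)=-1$, so the total spacing is the only uncontrollable mode. The parameter condition of~\cite{wang} fails for both orders.
\end{remark}

\section{Conclusion}
\label{Sec:4}

We have given a short proof that the linearized ring-road system with one CAV and heterogeneous HDVs is stabilizable in the Lyapunov sense, but not completely controllable, under the sign assumption \eqref{Eq:Signs}. Apart from the eigenvalue of the conserved total spacing, each uncontrollable eigenvalue is the zero of some HDV, and these zeros are negative. The same approach determines exactly which of them occur. The controller synthesis and reachability results of~\cite{wang} have not been revisited. It would be of interest to see whether an equally local argument applies to drivers with reaction delays.

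\end{document}
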